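# Lower bounds on the sample complexity of the constant-stepsize policy gradient primal-dual method for constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask how far tuning can improve the policy gradient primal-dual (PG-PD) method analyzed by Ding, Zhang, Başar, and Jovanović for tabular constrained Markov decision processes. Their guarantee is a $T^{-1/4}$ rate for the averaged optimality gap and constraint violation, which costs $O(\epsilon^{-8})$ trajectories for accuracy $\epsilon$. We prove worst-case lower bounds for every constant choice of the two stepsizes and the batch size, with standard random-horizon estimators. The bounds hold in a fixed five-state environment with one constraint, a uniform initial distribution, and a fixed Slater margin. If the ratio of the dual to the primal stepsize stays bounded, the best tuning needs $\Theta(\epsilon^{-4})$ trajectories. With no restriction on this ratio, $\Omega(\epsilon^{-8/3})$ trajectories are needed, so no constant tuning reaches the order $\epsilon^{-2}$ attained by other methods. For the original stepsizes, the $T^{-1/4}$ rate of the optimality gap is tight in the worst case, even with exact gradients and an optimal initial policy.**

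## I. Introduction

In a constrained Markov decision process (CMDP), an agent maximizes one expected return while keeping another above a threshold [2]. The most direct way to solve a CMDP from simulation is to take projected gradient steps on the Lagrangian, upward in the policy and downward in the multiplier. This is the policy gradient primal-dual (PG-PD) method.

Ding, Zhang, Başar, and Jovanović [1] showed that PG-PD converges globally on average. With primal stepsize $\eta_1=\Theta(1)$ and dual stepsize $\eta_2=\Theta(T^{-1/2})$, the optimality gap and the constraint violation are $O(T^{-1/4})$ after $T$ iterations. Their sample-based version uses batches of $K=\Theta(T)$ trajectories, hence $O(\epsilon^{-8})$ in total. Other methods need about $\epsilon^{-2}$ samples [5], [6]. How much of this difference comes from the tuning and the analysis, and how much from the method itself?

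**Our contribution:** We bound the worst-case averaged error of PG-PD from below for all $\eta_1,\eta_2,K,T$. These parameters may depend on the target accuracy, but they are constant during a run. The hard rewards and utilities depend on the parameters, while the environment and the Slater margin do not. Together with a new upper bound, this gives three conclusions.

- If $\eta_2/\eta_1$ stays bounded, the sample complexity of the best-tuned PG-PD is $\Theta(\epsilon^{-4})$. In this regime the exponent 8 of [1] can be halved, and no further.
- For arbitrary $\eta_2/\eta_1$, the sample complexity is $\Omega(\epsilon^{-8/3})$.
- With the stepsizes of [1], the worst-case optimality gap is $\Theta(T^{-1/4})$ for every $K\ge\sqrt T$.

The obstruction is the state-visitation factor in the policy gradient. In our main example this factor changes the speed of a primal-dual oscillation but not its energy. The oscillation therefore pushes an upstream state onto a suboptimal action in every period without being damped. Deleting the factor restores $O(\epsilon^{-2})$.

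**Related work:** For concave CMDPs, Ying et al. [4] prove a $T^{-1/3}$ rate with exact gradients and an $\tilde O(\epsilon^{-4})$ sample complexity with variance reduction. Natural-gradient primal-dual methods attain $O(\epsilon^{-4})$ [3] and, with acceleration, $\tilde O(\epsilon^{-2})$ [5]. The order $\epsilon^{-2}$ is minimax optimal with a generative model [6]. We know of no earlier sample lower bound for PG-PD that exceeds this order.

Oscillation of Lagrangian methods is well known [7], but oscillation alone does not spoil averages. Baelde [8] observes, in a linear-quadratic model, that an external modulation shared by the primal and dual updates does not feed their weighted energy. Our example rests on the same cancellation, with a modulation that the policy generates and that costs reward. Mourrat [9] uses a conserved quantity to construct periodic descent-ascent flows under Polyak–Łojasiewicz (PŁ) conditions. Barakat et al. [10] show that an adversary can force linear regret on gradient descent for losses with hidden convexity. In our setting there is no adversary, and a single multiplier must produce the bad sequence in the presence of noise.

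The closest result in form is that of Ha [11], who shows that tuned stochastic descent-ascent is suboptimal for nonconvex-PŁ games. Like [11], we use different instances in different parameter regimes. The instances there are unconstrained games with designed oracles, and the separation is in the condition number. Ours are CMDPs with ordinary rollouts, and the separation is in the exponent of $\epsilon$. Our upper bound uses the known idea that large projected policy gradient steps behave like policy iteration [12], [13].

**Paper organization:** Section II fixes notation. Section III describes the algorithm and proves the lower bounds. Section IV gives the upper bound and derives the sample complexity. Section V lists what remains open, and the appendices contain the longer proofs.

## II. Constrained Markov Decision Processes

A CMDP consists of finite sets $S$ and $A$, a transition kernel $P$, a reward and a utility $r,g:S\times A\to[0,1]$, an offset $b>0$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$. For a policy $\pi$ and $\diamond\in\{r,g\}$, let
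$$V_\diamond^\pi=\mathbb E\Big[\sum_{k\ge0}\gamma^k\diamond(s_k,a_k)\Big],$$
with the initial state drawn from $\rho$. Let $Q_\diamond^\pi$ be the corresponding action-value function, and let $d^\pi$ be the normalized discounted state-visitation distribution. The problem is
$$\underset{\pi}{\text{maximize}}\ V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b. \tag{1}$$
We write $\pi^\star$ for a solution, $V_r^\star$ for its value, and $V_L^{\pi,\lambda}=V_r^\pi+\lambda(V_g^\pi-b)$ for the Lagrangian.

**Assumption 1 (Slater Margin):** Some policy $\bar\pi$ satisfies $V_g^{\bar\pi}-b\ge\xi>0$.

Under Assumption 1 there is a multiplier $\lambda^\star\in[0,1/((1-\gamma)\xi)]$ with $\max_\pi V_L^{\pi,\lambda^\star}=V_r^\star$ [3, Lemma 3]. Hence the *Lagrangian loss*
$$W(\pi):=V_r^\star-V_L^{\pi,\lambda^\star}$$
is nonnegative. In examples we identify $(\pi^\star,\lambda^\star)$ by checking that $\pi^\star$ maximizes $V_L^{\pi,\lambda^\star}$ and that $V_g^{\pi^\star}=b$.

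For a random sequence $X_t$, put $\overline X=\frac1T\sum_{t<T}\mathbb EX_t$. We measure the error of policies $\pi^{(0)},\dots,\pi^{(T-1)}$ by
$$\mathrm{Gap}=\mathbb E\Big[\frac1T\sum_{t<T}\big(V_r^\star-V_r^{(t)}\big)\Big],\qquad \mathrm{Vio}=\mathbb E\Big[\Big(\frac1T\sum_{t<T}\big(b-V_g^{(t)}\big)\Big)_+\Big].$$
With $W_t=W(\pi^{(t)})$, we have
$$0\le\overline W\le \mathrm{Gap}+\lambda^\star\,\mathrm{Vio}. \tag{2}$$

## III. Algorithm and Lower Bounds

### A. Sample-Based PG-PD Method

Let $\Lambda=[0,2/((1-\gamma)\xi)]$ and $\lambda^{(0)}=0$. The method of [1] is
$$\begin{aligned}\pi^{(t+1)}(\cdot\,|\,s)&=\mathcal P\Big(\pi^{(t)}(\cdot\,|\,s)+\frac{\eta_1}{1-\gamma}\,\hat d^{(t)}(s)\,\hat Q_L^{(t)}(s,\cdot)\Big),\\ \lambda^{(t+1)}&=\mathcal P_\Lambda\big(\lambda^{(t)}-\eta_2(\hat V_g^{(t)}-b)\big),\end{aligned}\tag{3}$$
where $\mathcal P$ and $\mathcal P_\Lambda$ are the Euclidean projections onto the simplex and onto $\Lambda$.

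We use the standard random-horizon estimators. A rollout follows $\pi^{(t)}$ at times $0,\dots,H$, where $H$ is independent and $\Pr(H\ge k)=\gamma^k$. Each estimate averages its own $K$ fresh rollouts:

- $\hat d^{(t)}$ is the empirical distribution of the state at time $H$, starting from $\rho$.
- $\hat Q_L^{(t)}(s,a)$ is the mean undiscounted sum of $r+\lambda^{(t)}g$, starting from $(s,a)$.
- $\hat V_g^{(t)}$ is the mean undiscounted sum of $g$, starting from $\rho$.

Given the past, these estimates are unbiased and independent. A run uses $(|S||A|+2)KT$ trajectories. The value $K=\infty$ stands for exact gradients, and $\mathbb E_t$ denotes expectation given the iterates up to time $t$.

### B. Worst-Case Error

All lower bounds use the same environment:
$$S=\{s_0,s_1,s_2,s_3,\bot\},\qquad A=\{0,1\},\qquad\gamma=\tfrac12,\qquad\rho\text{ uniform}.$$
Action 1 at $s_0$ leads to $s_1$. Every other state-action pair leads to $\bot$. We fix $\xi=1/10$, so $\Lambda=[0,40]$.

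Let $\mathcal C$ be the set of instances $(r,g,b,\pi^{(0)})$ in this environment that satisfy Assumption 1 and the initial condition $V_r^{(0)}\ge V_r^\star$ of [1]. Define
$$\mathcal E=\mathcal E(\eta_1,\eta_2,K,T)=\sup_{\mathcal C}\ \max\{\mathrm{Gap},\mathrm{Vio}\}$$
and
$$\delta_1=\min\big\{1,\ \eta_1+\sqrt{\eta_1/\eta_2}\big\},\qquad \delta_2=\min\big\{1,\ \eta_2+\sqrt{\eta_2/\eta_1}\big\}.$$
The symbols $\gtrsim,\lesssim,\asymp$ hide absolute positive constants.

**Theorem 1 (Lower Bounds):** For all $\eta_1,\eta_2>0$, $T\ge1$, and $1\le K\le\infty$,
$$\mathcal E\gtrsim\min\Big\{1,\ \frac1{T\min\{1,\eta_1,\eta_2\}}\Big\}, \tag{4a}$$
$$\mathcal E\gtrsim\min\Big\{\frac{\max\{\eta_1,\eta_2\}}K,\ \frac1{\sqrt K}\Big\}, \tag{4b}$$
$$\mathcal E\gtrsim\min\Big\{\delta_1^3\delta_2,\ \frac{\delta_1}{\log(3T)}\Big\}. \tag{4c}$$
If $K=\infty$, then $\mathcal E\gtrsim\delta_1^3\delta_2$.

Bounds (4a) and (4b) are the familiar costs of small steps and of noise. By themselves they force only $KT\gtrsim\epsilon^{-2}$. The main bound is (4c). It forces the two stepsizes far apart, so that one of them is small in (4a) while the other is large in (4b).

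Every instance below has an optimal policy that takes action 1 at $s_0$, for which $\|d^{\pi^\star}/\rho\|_\infty=11/4$. The bounds therefore also cover tunings that use this mismatch coefficient, as the tuning in [1] does.

### C. An Undamped Oscillation in a Gated CMDP

Let $x,y,z_2,z_3$ be the probabilities of action 1 at $s_0,s_1,s_2,s_3$. Put $q=2d^\pi$ and $\hat q=2\hat d\in[0,2]$. Then
$$q(s_0)=q(s_2)=q(s_3)=\tfrac15,\qquad u:=q(s_1)=\frac{2+x}{10}\in\big[\tfrac15,\tfrac3{10}\big].$$
The primal update (3) becomes
$$\pi^{(t+1)}(1|s)=\operatorname{clip}_{[0,1]}\Big(\pi^{(t)}(1|s)+\frac{\eta_1}2\,\hat q(s)\big(\hat Q_L(s,1)-\hat Q_L(s,0)\big)\Big). \tag{5}$$

Rewards and utilities are zero unless specified. We call $s\in\{s_1,s_2,s_3\}$ a *$(\kappa,\vartheta)$-switch* if $r(s,0)=\kappa\vartheta$ and $g(s,1)=\kappa$. At a switch, $\hat Q_L(s,1)-\hat Q_L(s,0)=\kappa(\lambda-\vartheta)$ with no sampling error.

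The *gate* with parameters $(\beta,\ell,w)$ makes $s_1$ a $(\beta,\ell)$-switch and sets
$$r(s_0,0)=\beta\ell/4,\qquad g(s_0,0)=\beta/4,\qquad r(s_0,1)=w.$$
The states $s_0$ and $s_1$ then contribute
$$\frac{3\beta}{20}+\beta u\big(y-\tfrac12\big)\ \text{ to }V_g^\pi,\qquad \frac{3\beta\ell}{20}-\beta\ell u\big(y-\tfrac12\big)+\frac{wx}5\ \text{ to }V_r^\pi. \tag{6}$$
For $b=3\beta/20$, their part of the Lagrangian is, up to a constant,
$$\beta\,u\,(\lambda-\ell)\big(y-\tfrac12\big)+\frac{wx}5. \tag{7}$$

To see the mechanism, consider the gradient flow of (7). The factor $u$ multiplies the velocities of both $y$ and $\lambda$, so this pair travels around an ellipse whatever $x$ does. The product $(\lambda-\ell)(y-\frac12)$ is negative on two quarters of the ellipse. For small $w>0$, it then drives $x$ below its optimal value 1. If the semi-axes are $\ell$ in $\lambda$ and $p$ in $y$, we can take $w$ of order $\ell p$, and $x$ drops by order $p^2$. This suggests a loss of order $\ell p^3$.

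Lemma 2 proves this for the discrete, projected, noisy iteration. Lemma 3 covers large steps, and Lemma 4 is used for (4b). Their proofs are in Appendices A–C.

**Lemma 2 (Small Steps):** There is an absolute constant $\beta\in(0,1/100]$ with the following property. Let $\eta_1\eta_2\le10^4$, and define $\ell,p,\alpha$ by
$$\ell/p=\sqrt{2\eta_2/\eta_1},\qquad\max\{\ell,p\}=\tfrac1{20},\qquad\alpha=\beta\sqrt{\eta_1\eta_2/2}.$$
If $\alpha T\ge1/\beta$ and $\alpha\log(3T)\le\beta p^2K$, then some instance in $\mathcal C$ with $\pi^{(0)}=\pi^\star$ and $\lambda^\star=\ell$ has $\overline W\gtrsim\ell p^3$.

**Lemma 3 (Large Steps):** There is an absolute constant $C_0$ with the following property. Let $\eta_1\eta_2>10^4$, and put
$$\ell=\tfrac1{20}\min\{1,\eta_2/100\},\qquad p=\tfrac1{20}\min\{1,\eta_1/100\}.$$
If $T\ge2$ and $p^2K\ge C_0\log(3T)$, then the conclusion of Lemma 2 holds.

**Lemma 4 (Reflected Walk):** For each $c_0>0$ there is $c_\star\in(0,1/2]$ with the following property. Let $M\ge1$, $\sigma>0$, $X_0=0$, and
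$$X_{t+1}=\operatorname{clip}_{[0,M]}(X_t-D_t+\sigma\zeta_t),$$
where $D_t\ge0$ is known at time $t$, $\mathbb E_t\zeta_t=0$, $\mathbb E_t\zeta_t^2\ge c_0$, and $\mathbb E_t\zeta_t^4\le1/c_0$. If $T\min\{1,\sigma^2\}\ge1/c_\star$ and $\overline D\le c_\star\min\{\sigma,\sigma^2\}$, then
$$\frac1T\sum_{t<T}\Pr(X_t\ge c_\star)\ge c_\star .$$

**Proof of Theorem 1:** Whenever we bound $\overline W$, the instance has $\lambda^\star\le1$, so (2) gives $\mathcal E\ge\overline W/2$.

*Proof of (4a).* Let $s_2$ be a $(1,1)$-switch, let $b=\frac1{10}\min\{1,1/(\eta_2T)\}$, and start at $z_2=0$. While $z_2=0$, we have $\hat V_g=0$ and $\lambda^{(t)}=t\eta_2b<1$. So $z_2$ remains 0 and $\mathrm{Vio}=b$.

Next let $s_2$ be a $(1,\frac12)$-switch and $s_3$ a $(1,1)$-switch. Let $b=3/10$ and start at $z_2=z_3=0$. The solution is $z_2=1$, $z_3=\frac12$, $\lambda^\star=1$, and $W=(1-z_2)/10$. By (5), $z_2$ moves by at most $40\eta_1$ per step. Hence $W_t\ge1/20$ for $0\le t\le1/(80\eta_1)$.

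Both instances have Slater margin at least $1/10$ and start at a reward-maximizing policy. Together they give (4a).

*Proof of (4b).* Let $K<\infty$. For $i=1,2$, put $\sigma_i=\eta_i/\sqrt K$ and $\nu_i=\min\{\eta_i/K,1/\sqrt K\}$, so that $\min\{\sigma_i,\sigma_i^2\}=\eta_i\nu_i$. We show that $\mathcal E\gtrsim\nu_i$.

We will apply Lemma 4 with an absolute $c_0$. If $T\min\{1,\sigma_i^2\}<1/c_\star$, then either $T\lesssim1$ or $1/(\eta_iT)\gtrsim\eta_i/K$, and (4a) suffices. So assume the opposite.

For $i=1$, let $g\equiv1$ and $b=1$. Then $\hat V_g\ge b$ always, so $\lambda^{(t)}\equiv0$. Set $r(s_1,\cdot)=1$ and $r(s_0,0)=\frac12-\Delta$, where $\Delta=c_\star\nu_1$. Start at the optimum $x=1$.

The estimate $\hat Q_L(s_0,1)$ is the mean of $K$ fair coins and is independent of $\hat q(s_0)$. By (5), $X_t=1-x_t$ is a walk as in Lemma 4 with $\sigma=\sigma_1$, $D_t=\eta_1\Delta/10$, and
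$$\zeta_t=-\frac{\sqrt K}2\Big[\hat q(s_0)\big(\hat Q_L(s_0,1)-\tfrac12\big)+\Delta\big(\hat q(s_0)-\tfrac15\big)\Big].$$
This noise has variance at least $1/400$ and a bounded fourth moment. Lemma 4 gives $\mathrm{Gap}=\Delta\overline X/5\gtrsim\nu_1$.

For $i=2$, let $s_2$ be a $(1,\vartheta)$-switch with $\vartheta=c_\star^2/2$. Let $g(s_3,\cdot)=1$ and $b=1/5$. Write $z=z_2$ and start at the optimum $z=0$. Then $V_g^\pi-b=z/5$ and $\mathrm{Gap}=\vartheta\overline z/5$, so we may assume $\overline z\le c_\star\nu_2$.

A utility rollout is Bernoulli with mean in $[1/5,2/5]$. Hence Lemma 4 applies to $X_t=\lambda^{(t)}$ with $\sigma=\sigma_2$ and $D_t=\eta_2z_t/5$. It shows that $\lambda^{(t)}\ge c_\star$ with average probability at least $c_\star$. In particular, $\overline\lambda\ge2\vartheta$. There are two cases.

- If $\eta_1\le1/80$, the upper clip in (5) acts only when $z_t>1/2$, and it removes at most $40\eta_1$. Thus $\mathbb E_tz_{t+1}\ge z_t+\eta_1(\lambda^{(t)}-\vartheta)/10-80\eta_1z_t$. Summing gives $80\overline z\ge\vartheta/10-1/(\eta_1T)$.
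- If $\eta_1>1/80$, note that $\hat q(s_2)\ge1/10$ with probability at least $1/20$, since it lies in $[0,2]$ and has mean $1/5$. If this happens while $\lambda^{(t)}\ge c_\star$, then $z_{t+1}\gtrsim1$. Thus $\overline z\gtrsim c_\star-1/T$.

In both cases $\overline z\gtrsim1$ unless $T\min\{1,\eta_1\}\lesssim1$, and then (4a) gives $\mathcal E\gtrsim1$. This proves (4b).

*Proof of (4c).* In both Lemma 2 and Lemma 3 we have $p\asymp\delta_1$ and $\ell\asymp\delta_2$. When the hypotheses of the relevant lemma hold, it gives $\mathcal E\gtrsim\delta_1^3\delta_2$. If the hypothesis on $T$ alone fails, (4a) gives $\mathcal E\gtrsim1$. This settles the case $K=\infty$.

Suppose that the hypothesis involving $K$ fails, and let $\eta_+=\max\{\eta_1,\eta_2\}$.

- In Lemma 2, $1/K\gtrsim p^2/(\alpha\log(3T))$, with $\alpha\le1$ and $\alpha/p\lesssim\eta_+$.
- In Lemma 3, $1/K\gtrsim p^2/\log(3T)$, with $\eta_+p\gtrsim1$.

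In either case (4b) gives $\mathcal E\gtrsim p/\log(3T)$. ∎

## IV. Sample Complexity

### A. Upper Bound

The next result holds for general tabular CMDPs and places no upper limit on $\eta_1$. It is proved in Appendix D.

**Theorem 5 (Upper Bound):** Let Assumption 1 hold and let $\rho_{\min}=\min_s\rho(s)>0$. For every initial policy and all $\eta_1,\eta_2,K,T$, the iterates (3) satisfy
$$\max\{\mathrm{Gap},\mathrm{Vio}\}\le C\Big(\sqrt{\frac{\eta_2}{\eta_1}}+\eta_2+\frac1{\eta_2T}+\frac1{\sqrt K}\Big),$$
where $C$ depends only on $|S|,|A|,\gamma,\xi,\rho_{\min}$.

For exact gradients and $\eta_2\le\eta_1$, Theorems 1 and 5 agree term by term:
$$\mathcal E\asymp\min\big\{1,\ \sqrt{\eta_2/\eta_1}+\eta_2+1/(\eta_2T)\big\}.$$

### B. Limits of Tuning

**Theorem 6 (Sample Complexity):** There are absolute constants $c,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.

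1. If $\mathcal E\le\epsilon$ and $\eta_2/\eta_1\le c\,\epsilon^{-2/3}$, then $KT\ge c\,\epsilon^{-4}$.
2. If $\mathcal E\le\epsilon$, then $KT\ge c\,\epsilon^{-8/3}$, whatever the stepsizes.
3. Under the assumptions of Theorem 5, the tuning $\eta_1=1/\epsilon$, $\eta_2=\epsilon$, $K=T=\lceil\epsilon^{-2}\rceil$ has error $O(\epsilon)$.

*Proof:* Part 3 follows from Theorem 5. For parts 1 and 2 we may assume $T\le\epsilon^{-4}$, so that $\log(3T)\lesssim\log(1/\epsilon)$.

Let $\eta_-\le\eta_+$ be the two stepsizes, and put $\delta=\eta_-+\sqrt{\eta_-/\eta_+}$. For small $\epsilon$, (4a) gives $T\gtrsim1/(\epsilon\eta_-)$ and (4b) gives $K\gtrsim\min\{\eta_+/\epsilon,\epsilon^{-2}\}$. Hence
$$KT\gtrsim\min\Big\{\frac{\eta_+}{\eta_-\epsilon^2},\frac1{\eta_-\epsilon^3}\Big\}\ge\min\Big\{\frac1{\delta^2\epsilon^2},\frac1{\delta\epsilon^3}\Big\}. \tag{8}$$

If $\eta_2\le\eta_1$, then $\delta_1=1$ and $\delta_2=\min\{1,\delta\}$. By (4c), $\delta\lesssim\epsilon$, and (8) gives $KT\gtrsim\epsilon^{-4}$.

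If $\eta_2>\eta_1$, then $\delta_2=1$ and $\delta_1=\min\{1,\delta\}$. By (4c), $\delta\lesssim\epsilon^{1/3}$, and (8) gives $KT\gtrsim\epsilon^{-8/3}$. In this case $\eta_2/\eta_1\ge\delta^{-2}\gtrsim\epsilon^{-2/3}$, which part 1 excludes when $c$ is small. ∎

**Corollary 7 (Tightness of the Original Rate):** Fix $a_1,a_2>0$, and let $\eta_1=a_1$ and $\eta_2=a_2/\sqrt T$, as in [1]. For all sufficiently large $T$ and every $K\in[\sqrt T,\infty]$, we have $\sup_{\mathcal C}\mathrm{Gap}=\Theta(T^{-1/4})$, with constants depending only on $a_1,a_2$. The lower bound holds with $\pi^{(0)}=\pi^\star$.

*Proof:* Theorem 5 bounds Gap and Vio by $O(T^{-1/4})$ uniformly on $\mathcal C$. For large $T$, Lemma 2 applies with $p=1/20$ and with $\ell$ and $\alpha$ of order $T^{-1/4}$. By (2), its instance has $\mathrm{Gap}\ge\overline W-\ell\,\mathrm{Vio}\ge(c-O(T^{-1/4}))\,\ell$ for an absolute $c>0$. ∎

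**Remark 8 (Role of the Visitation Factor):** If the factor $\hat d^{(t)}(s)/(1-\gamma)$ is deleted from (3), then $K=1$ and $\eta_1=\eta_2=T^{-1/2}$ give error $O(T^{-1/2})$. That variant needs only $O(\epsilon^{-2})$ trajectories. This is a Euclidean version of the standard natural-gradient analysis [3], and we do not claim it as new. Appendix D includes the short argument.

## V. Conclusion

With constant parameters and a bounded dual-to-primal stepsize ratio, the worst-case sample complexity of PG-PD is $\Theta(\epsilon^{-4})$. For arbitrary ratios we have only located the best exponent between $8/3$ and $4$. Any improvement on 4 would require $\eta_2/\eta_1\gtrsim\epsilon^{-2/3}$, which reverses the ordering of time scales in [1]. Our lower bounds do not cover time-varying parameters or variance-reduced estimators. They also do not assert that a single CMDP is slow for every $T$.

## Appendix

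### A. Proof of Lemma 2

In this proof, $c$ and $C$ are positive absolute constants that do not depend on $\beta$. We take $\beta$ sufficiently small.

**The instance.** Use the gate $(\beta,\ell,w)$ with $w=\beta^2\ell p/2$, and let $b=3\beta/20$. Make $s_3$ a $(1,1)$-switch, which gives a Slater margin of at least $1/5$. By (6) and (7), the solution is $x=1$, $y=\frac12$, $z_3=0$, $\lambda^\star=\ell$, and
$$W\ge w(1-x)/5. \tag{9}$$
Start at this policy. Put
$$v=\frac{y-1/2}{p},\qquad m=\frac{\lambda-\ell}{\ell},\qquad Y=(v,m).$$
Then $Y_0=(0,-1)$. Let $\tau=\min\{T,\inf\{t:|Y_t|>4\}\}$. For $t<\tau$ we have $\lambda^{(t)}\le5\ell<1$, so $z_3$ stays 0. All one-step statements below concern times $t<\tau$.

Since $\eta_1\beta\ell/(2p)=\eta_2\beta p/\ell=\alpha$, the updates of $y$ and $\lambda$ read
$$Y_{t+1}=\mathcal P_B(\tilde Y_{t+1}),\qquad\tilde Y_{t+1}=Y_t+\alpha u_t(m_t,-v_t)+\zeta_t. \tag{10}$$
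Here $B=[-\frac1{2p},\frac1{2p}]\times[-1,\frac{40}\ell-1]$, which contains the unit disk, and
$$\zeta_t=\Big(\alpha\big(\hat q(s_1)-u_t\big)m_t,\ -\frac{\alpha}{\beta p}\big(\hat V_g-V_g\big)\Big).$$
Put $\sigma=\alpha/(p\sqrt K)$. The hypotheses give
$$\alpha\le100\beta,\qquad\sigma^2\le\alpha\beta/\log(3T),\qquad\alpha^2+\sigma^2\le C\alpha\beta. \tag{11}$$

Utility rollouts lie in $[0,\beta]$. By Hoeffding's lemma, both coordinates of $\zeta_t$ are centered and sub-Gaussian with parameter $C\sigma$. A utility rollout equals 0 with probability at least $1/5$, and it equals $\beta$ with probability at least $y_t/5\ge3/50$. Hence $\mathbb E_t|\zeta_t|^2\ge c\sigma^2$.

Let $\mathcal D=m\partial_v-v\partial_m$ be the derivative along the rotation in (10).

**Step 1: the oscillation stays bounded.** We show that $\Pr(\tau<T)\le1/2$.

Write $Y=|Y|(\sin\varphi,\cos\varphi)$ with $\varphi\in(-\pi,\pi)$, and let $U(Y)=|Y|-\varphi/10$. This function is smooth off the ray $\{v=0,\,m\le0\}$. It satisfies $\mathcal DU=-1/10$, and $\partial_mU<0$ wherever $m\le-1$. The set $\mathcal R=\{Y\in B:2<|Y|\le4\}$ is at distance at least $\sqrt3$ from the ray.

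Suppose that $Y_t\in\mathcal R$ and $|\zeta_t|\le1/4$. Then $|\tilde Y_{t+1}-Y_t|\le1/2$. The projection can only raise $m$ to $-1$, which lowers $U$. Taylor's formula and $u_t\ge1/5$ give
$$U(Y_{t+1})-U(Y_t)\le X_t:=\langle\nabla U(Y_t),\zeta_t\rangle+C|\zeta_t|^2-\alpha/100.$$
Define $X_t$ by this formula whenever $t<\tau$ and $Y_t\in\mathcal R$, and set $X_t=0$ otherwise.

Suppose that $\tau<T$ and that $|\zeta_t|\le1/4$ for all $t<\tau$. Let $t_0-1$ be the last time before $\tau$ with $|Y|\le2$. Then
$$\sum_{t=t_0}^{\tau-1}X_t\ge U(Y_\tau)-U(Y_{t_0})\ge4-\frac52-\frac{2\pi}{10}>\frac12.$$
This is impossible if $K=\infty$. For $K<\infty$, Cauchy–Schwarz and sub-Gaussianity give, when $t<\tau$, $Y_t\in\mathcal R$, and $0\le k\sigma^2\le c$,
$$\mathbb E_te^{kX_t}\le\exp\big(Ck^2\sigma^2+Ck\sigma^2-k\alpha/100\big).$$
Take $k=c'\alpha/\sigma^2$ with a small absolute $c'$. By (11), the right side is at most 1. So for each fixed $t_0$, the process $\exp(k\sum_{t=t_0}^{n}X_t)$ is a nonnegative supermartingale in $n$. The maximal inequality and a union bound give
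$$\Pr(\tau<T)\le Te^{-k/2}+4Te^{-c/\sigma^2}\le5T(3T)^{-c/\beta}\le\tfrac12.$$
In particular, $\mathbb E\tau\ge T/2$.

**Step 2: the oscillation does not die out.** Let $\Phi(Y)=(1-|Y|^2)_+^2$. Since $B$ contains the unit disk, the projection does not change $\Phi$. The drift in (10) multiplies $|Y|$ by $\sqrt{1+\alpha^2u_t^2}$, so it does not increase $\Phi$.

The gradient of $\Phi$ is Lipschitz, and $\nabla^2\Phi\preceq-I$ on $\{|Y|\le1/2\}$. Therefore, for $|Y|\le1/4$ and every $\zeta$,
$$\Phi(Y+\zeta)\le\Phi(Y)+\langle\nabla\Phi(Y),\zeta\rangle-\tfrac12|\zeta|^2+C|\zeta|^3.$$
Apply this after the drift when $|Y_t|\le1/5$, and use the Lipschitz gradient otherwise. As $\sigma$ is small,
$$\mathbb E_t\Phi(Y_{t+1})-\Phi(Y_t)\le\sigma^2\big(C\,\mathbf 1\{|Y_t|>1/5\}-c\big).$$
Sum over $t<\tau$, and use $\Phi(Y_0)=0\le\Phi(Y_\tau)$ and Step 1. For $K<\infty$ this yields
$$\mathbb E\sum_{t<\tau}|Y_t|^4\ge cT. \tag{12}$$
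For $K=\infty$, $\Phi(Y_t)$ stays 0, so $|Y_t|\ge1$ and (12) holds as well.

**Step 3: the projection is negligible on average.** Let $n_t=|Y_{t+1}-\tilde Y_{t+1}|$. If $n_t>0$, write $\tilde Y_{t+1}=Y_{t+1}+n_t\nu$ with $|\nu|=1$. Since $\nu\in B$, the projection inequality gives $\langle Y_{t+1},\nu\rangle\ge1$. Hence $2n_t\le|\tilde Y_{t+1}|^2-|Y_{t+1}|^2$.

By (10) and (11), $\mathbb E_t|\tilde Y_{t+1}|^2\le|Y_t|^2+C\alpha\beta$. Summing gives
$$\mathbb E\sum_{t<\tau}n_t\le1+C\alpha\beta T. \tag{13}$$

**Step 4: the oscillation moves the gate.** By (5) and (7),
$$1-x_{t+1}=\operatorname{clip}_{[0,1]}(1-x_t+p^2\Delta_t),\qquad\mathbb E_t\Delta_t=-\frac\alpha{10}(v_tm_t+\beta).$$
The Lagrangian rollouts from $s_0$ are at most $C\beta\ell$. So the conditional variance of $\Delta_t$ is at most $C(\eta_1\beta\ell/p^2)^2/K\le C\sigma^2$.

Put $Z_t=\min\{1,(1-x_t)/p^2\}$ and $f(Z)=Z-Z^2/2$. Then $Z_{t+1}\ge\operatorname{clip}_{[0,1]}(Z_t+\Delta_t)$. The function $f$ increases on $(-\infty,1]$ and is maximal at 1, so
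$$f(Z_{t+1})\ge f(Z_t+\Delta_t)=f(Z_t)+(1-Z_t)\Delta_t-\Delta_t^2/2. \tag{14}$$

Define
$$\psi=(v-m)^2,\qquad\chi=\tfrac14vm(v^2-m^2)-\tfrac12v^2|Y|^2.$$
Direct differentiation gives $\mathcal D\chi=2v^2m^2-\frac14|Y|^4-vm|Y|^2$. Therefore
$$-vm\,\psi-\mathcal D\chi=\tfrac14|Y|^4. \tag{15}$$
Multiply $\psi$ and $\chi$ by a fixed smooth, nonnegative, compactly supported function that equals 1 on $\{|Y|\le5\}$. They are then bounded with bounded derivatives. We still have $\psi\ge0$, and (15) holds at $Y_t$ for $t<\tau$.

Let $\Psi_t=3f(Z_t)\psi(Y_t)-\chi(Y_t)$. Replacing $Y_{t+1}$ by $\tilde Y_{t+1}$ changes $\Psi_{t+1}$ by at most $Cn_t$. Apply (14) and Taylor's formula, and bound the second-order terms by (11). With all functions evaluated at time $t$,
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge-\frac{3\alpha}{10}(1-Z)(vm+\beta)\psi+\alpha u\big(3f(Z)\mathcal D\psi-\mathcal D\chi\big)-C\alpha\beta-C\,\mathbb E_tn_t.$$
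Now $0\le f(Z)\le Z$ and $|u-\frac3{10}|\le1-x\le Z$. So (15) gives
$$\mathbb E_t\Psi_{t+1}-\Psi_t\ge\frac{3\alpha}{40}|Y_t|^4-C\alpha Z_t-C\alpha\beta-C\,\mathbb E_tn_t.$$
Sum over $t<\tau$ and divide by $\alpha T$. Since $\Psi$ is bounded, (12) and (13) yield
$$C\overline Z\ge c-C\beta-\frac C{\alpha T}\ge c-2C\beta.$$
Fix $\beta$ small enough that the right side is at least $c/2$. Since $1-x_t\ge p^2Z_t$, (9) gives $\overline W\ge wp^2\overline Z/5\gtrsim\ell p^3$. ∎

### B. Proof of Lemma 3

Use the gate $(1,\ell,0)$ and put $\kappa=p/20$. Let $s_2$ be a $(\kappa,5\ell/4)$-switch and $s_3$ a $(\kappa,3\ell/4)$-switch. Let $b=3/20+\kappa/5$. Define $v$ and $m$ as in Appendix A. By (6),
$$V_g^\pi-b=upv+\kappa(z_2+z_3-1)/5.$$
The Slater margin is at least $3/20$. A solution is $x=1$, $y=\frac12$, $z_2=0$, $z_3=1$, $\lambda^\star=\ell$, and
$$W=\frac{\kappa\ell}{20}(z_2+1-z_3).$$
Start at this policy, so $(v_0,m_0)=(0,-1)$.

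Consider the event that, for all $t<T$, we have $|\hat V_g-V_g|\le p/100$ and $\hat q(s_i)\ge1/10$ for $i=1,2,3$. By Hoeffding's inequality, it has probability at least $1/2$ when $C_0$ is large. We work on this event.

The definitions of $\ell$ and $p$ give $\eta_1\ell/p\ge100$ and $\eta_2p/\ell\ge100$. Hence
$$v_{t+1}=\operatorname{clip}(v_t+\alpha_tm_t),\qquad m_{t+1}=\operatorname{clip}\big(m_t-\alpha_t'(v_t+e_t)\big),$$
where
$$\alpha_t=\frac{\eta_1\ell\,\hat q(s_1)}{2p}\ge5,\qquad\alpha'_t=\frac{\eta_2p\,u_t}\ell\ge20,\qquad|e_t|\le\frac1{10}.$$
Both clipping intervals contain $[-1,1]$.

Suppose that $\max\{|v_t|,|m_t|\}\ge1/2$. There are two cases.

- If $|v_t|\ge1/2$, and either $|m_t|<1/2$ or $v_tm_t<0$, then $|m_{t+1}|\ge1$.
- Otherwise $|m_t|\ge1/2$, and either $|v_t|<1/2$ or $v_tm_t\ge0$. Then $|v_{t+1}|\ge1$.

By induction the supposition always holds. Moreover, of any two consecutive iterates, at least one has $|m_t|\ge1/2$. Since $m_0=-1$ and $T\ge2$, this happens for at least $T/4$ indices $t\le T-2$.

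If $m_t\ge1/2$, then (5) gives $z_{2,t+1}\ge\min\{1,\eta_1\kappa\ell/80\}\ge p^2/16$. If $m_t\le-1/2$, the same bound holds for $1-z_{3,t+1}$. In both cases $W_{t+1}\gtrsim\ell p^3$. Since $W\ge0$ off the event, the lemma follows. ∎

### C. Proof of Lemma 4

Constants here depend only on $c_0$. Hölder's inequality gives $\mathbb E_t(\zeta_t)_+=\frac12\mathbb E_t|\zeta_t|\ge c_0^2/2$. By the Paley–Zygmund inequality, there is $c_1>0$ such that $\zeta_t\ge c_1$ with conditional probability at least $c_1$.

Let $\phi(X)=(1-X_+^2)_+^2\in[0,1]$. The clip does not change $\phi$, and both $\phi$ and $\phi'$ are Lipschitz. Also, $\phi$ is concave on $(-\infty,\frac12]$, with $\phi''\le-1$ on $(0,\frac12]$. So for $X\in[0,\frac14]$ and all $h$,
$$\phi(X+h)\le\phi(X)+\phi'(X)h-\tfrac12h_+^2+C|h|^3.$$
If $\sigma$ is at most a small constant $\sigma_0$, it follows that
$$\mathbb E_t\phi(X_{t+1})-\phi(X_t)\le CD_t-c\sigma^2+C\sigma^2\,\mathbf 1\{X_t>\tfrac14\}.$$
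Summing gives
$$\frac CT\sum_{t<T}\Pr(X_t>\tfrac14)\ge c-\frac{C\overline D}{\sigma^2}-\frac1{T\sigma^2}.$$
This proves the claim when $c_\star$ is small.

If $\sigma>\sigma_0$, Markov's inequality gives $\sum_{t<T}\Pr(D_t>c_1\sigma/2)\le2c_\star T/c_1\le T/4$. Whenever $D_t\le c_1\sigma/2$, we have $X_{t+1}\ge\min\{1,c_1\sigma_0/2\}$ with conditional probability at least $c_1$. Since $T\ge1/c_\star\ge2$, the claim follows when $c_\star$ is small. ∎

### D. Proofs of Theorem 5 and Remark 8

Here $C$ depends only on $|S|,|A|,\gamma,\xi,\rho_{\min}$. Rollout lengths are geometric, so each estimate has variance at most $C/K$.

**The dual step.** This part follows the argument of [1], [3]. Put $h_t=V_g^{(t)}-b$, $\hat h_t=\hat V_g^{(t)}-b$, and
$$R_t=V_L^{\pi^\star,\lambda^{(t)}}-V_L^{\pi^{(t)},\lambda^{(t)}}\ge V_r^\star-V_r^{(t)}-\lambda^{(t)}h_t.$$
Nonexpansiveness of $\mathcal P_\Lambda$ gives, on every sample path and for every $\lambda\in\Lambda$,
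$$\sum_{t<T}(\lambda^{(t)}-\lambda)\hat h_t\le\frac{\lambda^2}{2\eta_2}+\frac{\eta_2}2\sum_{t<T}\hat h_t^2.$$
Choose $\lambda=\lambda_{\max}\mathbf 1\{\sum_th_t<0\}$, where $\lambda_{\max}=\max\Lambda$. We have $\mathbb E[\lambda^{(t)}(\hat h_t-h_t)]=0$ and $\mathbb E|\sum_t(\hat h_t-h_t)|\le C\sqrt{T/K}$. Therefore
$$\mathrm{Gap}+\lambda_{\max}\mathrm{Vio}\le\overline R+C\Big(\eta_2+\frac1{\eta_2T}+\frac1{\sqrt{KT}}\Big).$$
By (2), $\mathrm{Gap}\ge-\frac12\lambda_{\max}\mathrm{Vio}$. Hence
$$\max\{\mathrm{Gap},\mathrm{Vio}\}\le C\Big((\overline R)_++\eta_2+\frac1{\eta_2T}+\frac1{\sqrt{KT}}\Big). \tag{16}$$

**The primal step.** Theorem 5 is trivial unless $\eta_2\le\min\{1,\eta_1\}$, so assume this. Fix $t$ and consider the reward $r+\lambda^{(t)}g$. Let $V$, $V^+$, and $V^*$ be the state-value functions of $\pi=\pi^{(t)}$, of $\pi^+=\pi^{(t+1)}$, and of an unconstrained optimal policy. Let $Q$ be the action-value function of $\pi$. A subscript $s$ denotes a vector indexed by the actions at $s$. Put
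$$G_t=\|V^*-V\|_\infty,\qquad e=\max_s\|\hat Q_s-Q_s\|_2,\qquad N=\min\{e,\eta_1e^2\}.$$
Then $R_t\le G_t\le C$. Also put
$$\Delta(s)=\max_aQ(s,a)-V(s),\qquad J(s)=\langle Q_s,\pi_s^+-\pi_s\rangle,\qquad\eta_s=\frac{\eta_1\hat d(s)}{1-\gamma}.$$

If $\eta_s>0$, then $\pi_s^+$ maximizes $\langle\hat Q_s,\omega-\pi_s\rangle-\|\omega-\pi_s\|^2/(2\eta_s)$ over distributions $\omega$. Compare it with the mixture that puts weight $\mu\in[0,1]$ on a $Q$-greedy action and weight $1-\mu$ on $\pi_s$. This gives
$$J(s)\ge\mu\Delta(s)-\sqrt2\,\mu e-\frac{\mu^2}{\eta_s}-\Big[e\|\pi_s^+-\pi_s\|-\frac{\|\pi_s^+-\pi_s\|^2}{2\eta_s}\Big]. \tag{17}$$
The bracket is at most $\min\{\sqrt2e,\eta_se^2/2\}\le CN$. Taking $\mu=0$ shows that $J\ge-CN$, which also holds when $\eta_s=0$. Thus, componentwise,
$$V^+-V=(I-\gamma P^{\pi^+})^{-1}J\ge J-CN.$$

By Chebyshev's inequality, with probability at least $1-C/K$ we have $\eta_s\ge\eta_1\rho_{\min}/2$ for all $s$. On this event use (17) with a fixed $\mu$, and off it use $J\ge-CN$. The Bellman optimality operator maps $V$ to $V+\Delta$ and is a $\gamma$-contraction, so
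$$V^*-V-\mu\Delta\le\big(1-(1-\gamma)\mu\big)G_t.$$
Finally, replacing $\lambda^{(t)}$ by $\lambda^{(t+1)}$ changes every value by at most $\eta_2|\hat h_t|/(1-\gamma)$. Altogether,
$$\mathbb EG_{t+1}\le\big(1-(1-\gamma)\mu\big)\mathbb EG_t+C\Big(\frac\mu{\sqrt K}+\frac{\mu^2}{\eta_1}+\min\Big\{\frac1{\sqrt K},\frac{\eta_1}K\Big\}+\eta_2\Big).$$
Summing over $t$ gives
$$\overline G\le C\Big(\frac1{\sqrt K}+\frac\mu{\eta_1}+\frac{\min\{K^{-1/2},\eta_1/K\}+\eta_2+1/T}\mu\Big).$$
Choose $\mu=\min\{1,\sqrt{\eta_1\eta_2}+\eta_1/\sqrt K\}$, which is at least $\eta_2$. Whichever term attains this minimum,
$$\overline G\le C\Big(\sqrt{\eta_2/\eta_1}+\eta_2+\frac1{\eta_2T}+\frac1{\sqrt K}\Big).$$
Together with (16), this proves Theorem 5. ∎

**Proof of Remark 8.** Without the visitation factor, each state runs projected stochastic gradient ascent with the fixed step $\eta_1$. Telescoping $\|\pi_s^{(t)}-\pi_s^\star\|^2$ gives
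$$\mathbb E\sum_{t<T}\big\langle Q_s^{(t)},\pi_s^\star-\pi_s^{(t)}\big\rangle\le\frac1{\eta_1}+C\eta_1T.$$
The performance difference identity [14] states that
$$R_t=\frac1{1-\gamma}\sum_sd^{\pi^\star}(s)\big\langle Q_s^{(t)},\pi_s^\star-\pi_s^{(t)}\big\rangle.$$
Hence $\overline R\le C/\sqrt T$, and (16) finishes the proof. ∎
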